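# Coefficient-based regularized regression without projection: learning rates of all symmetric norms for smooth radial kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares regression in the span of the kernel sections at $m$ sample points, with the coefficients penalized by a symmetric norm $\Omega$. For $\ell^q$ penalties, fast rates independent of $q$ are known for the output truncated by a projection operator. We determine the rate of the output itself. Consider a fixed $C^\infty$ radial kernel with a spectral density, such as the Gaussian, on a compact set with interior in dimension at least three. Let the responses be bounded and the regression function lie in the unit ball of the reproducing kernel Hilbert space. Then the best worst-case rate is $d(\Omega)/m$, up to a factor $m^{o(1)}$, where $d(\Omega)$ is an explicit measure of the distance from $\Omega$ to the Euclidean norm. This remains true if an oracle chooses the regularization parameter. For $\ell^q$ with $1\le q<2$ the rate is $m^{-(3/2-1/q)}$, so the kernel lasso has rate $m^{-1/2}$. With projection, every symmetric norm attains $m^{-1+o(1)}$. For twice differentiable Matérn kernels in the same dimensions, we find the critical $q$ below which the unprojected scheme loses the minimax exponent.

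*Keywords:* data dependent hypothesis spaces; coefficient-based regularization; projection operator; symmetric norms; Banach–Mazur distance; lower bounds.

## 1. Introduction

This paper concerns the accuracy of coefficient-based regularization when its output is used as it stands. We observe a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ of independent draws from a distribution $\rho$ on $X\times[-M,M]$, where $X$ is a compact metric space. The aim is to estimate $f_\rho(x)=\mathbb E(y\mid x)$ in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$.

Fix a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$, $\kappa=\sup_x\|K_x\|_K$, and

$$f_\alpha=\sum_{i=1}^m\alpha_iK_{x_i},\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

The algorithm is

$$f_{\mathbf z}=f_{\alpha_{\mathbf z}},\qquad \alpha_{\mathbf z}\in\arg\min_{\alpha\in\mathbb R^m}\big\{\mathcal E_{\mathbf z}(f_\alpha)+\eta\,\Omega(\alpha)^\tau\big\}. \tag{1.1}$$

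Here $\eta>0$, $\tau\ge1$, and $\Omega$ is a *symmetric norm* on $\mathbb R^m$, that is, a norm invariant under permutations and sign changes. Our statements hold for every minimizer. We denote by $\mathcal P$ the set of all $\rho$ for which $f_\rho\in\mathcal H_K$ and $\|f_\rho\|_K\le1$.

Feng and Lv [1], building on [2,3,4], analysed the case $\Omega=\|\cdot\|_q$, $\tau=q\in[1,2]$. For a $C^\infty$ kernel and $f_\rho\in\mathcal H_K$ they obtained the rate $m^{-1+\epsilon}$ for all these $q$. Their estimator is $\pi_M(f_{\mathbf z})$, where the projection operator $\pi_M$ truncates values to $[-M,M]$. They note that their small $\eta$ might cause over-fitting, and they credit the projection with removing this danger. Lin, Zeng, Fang and Xu [5] later obtained nearly optimal rates that do not depend on $q$, again for projected estimators.

Is the danger real, and which property of the regularizer decides it? When $f_\rho\in\mathcal H_K$, neither kernel ridge regression [6,7] nor the scheme with $q=2$ [8] needs a projection. One might therefore take it for a device of proof. We show that it changes the rate, and that the change is measured by the following quantity.

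**Definition 1.** Let $\varphi(k)$ be the $\Omega$-norm of a vector with $k$ entries equal to one and the rest zero. Put $\psi(k)=\varphi(k)/\sqrt k$ and

$$d(\Omega)=\max_{1\le k,l\le m}\ \min\Big\{k,\ \frac{\psi(k)}{\psi(l)}\Big\}.$$

We always have $1\le d(\Omega)\le\sqrt m$. For a class of norms containing $\ell^q$, $1\le q\le2$, the number $d(\Omega)$ equals the Banach–Mazur distance from $(\mathbb R^m,\Omega)$ to Euclidean space within a factor $\sqrt{1+\log m}$; see Section 2.1.

**Assumption 1.** The set $X\subset\mathbb R^n$ has nonempty interior, $n\ge3$, and

$$K(x,x')=\int_{\mathbb R^n}e^{i\omega\cdot(x-x')}\varrho(|\omega|)\,d\omega,\qquad \varrho\ge0,\qquad 0<\int(1+|\omega|^2)\varrho(|\omega|)\,d\omega<\infty .$$

Our results are simplest for smooth kernels, such as the Gaussian.

**Theorem 1.** *Let Assumption 1 hold, and let all moments of the spectral density be finite, so that $K$ is $C^\infty$. Fix $\tau\ge1$ and $\epsilon,\delta\in(0,1)$. There are $c,C,m_0>0$ such that the following hold for all $m\ge m_0$ and all symmetric norms $\Omega$ on $\mathbb R^m$. Each inequality holds with confidence $1-\delta$.*

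*(a) There is an $\eta$ such that, for every $\rho\in\mathcal P$,*

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\,\frac{d(\Omega)\log m+m^\epsilon}{m}.$$

*(b) For every $\eta$ there is a $\rho\in\mathcal P$ with $\|f_{\mathbf z}-f_\rho\|_\rho^2\ge c\,d(\Omega)/m$. There is also a $\rho\in\mathcal P$, depending on $m$ and $\Omega$, with*

$$\inf_{\eta>0}\|f_{\mathbf z}-f_\rho\|_\rho^2\ge m^{-\epsilon}\,\frac{d(\Omega)}m .$$

*(c) There is an $\eta$ such that $\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2\le Cm^{-1+\epsilon}$ for every $\rho\in\mathcal P$.*

We say that (1.1) has *exact rate* $a_m$ if, for each $\delta$, there are $c,C>0$ with the following property for large $m$. Some $\eta$ gives squared error at most $Ca_m$ for every $\rho\in\mathcal P$, and every $\eta$ gives squared error at least $ca_m$ for some $\rho\in\mathcal P$, both with confidence $1-\delta$.

**Corollary 1.** *Under the assumptions of Theorem 1, the scheme with $\Omega=\|\cdot\|_q$ has exact rate*

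$$m^{-(3/2-1/q)}\quad(1\le q<2),\qquad\qquad m^{-1/(3/2-1/q)}\quad(2<q\le\infty).$$

The exponent thus rises from $1/2$ at $q=1$ to $1$ at $q=2$, and falls to $2/3$ at $q=\infty$. The projection hides this dependence completely.

Section 2 contains the error estimates and the construction behind the lower bounds. Section 3 proves the general upper and lower bounds, Theorems 2 and 3, and deduces the statements above. Section 4 compares them with earlier work.

## 2. Error analysis

Throughout, $m\ge3$, $|\cdot|$ is the Euclidean norm, $\|g\|_m^2=\frac1m\sum_ig(x_i)^2$, and $L_\delta=\log(4/\delta)$. Inner products of functions are taken in $\mathcal H_K$. The letters $c,C$ denote positive constants that never depend on $m$ or $\Omega$.

### 2.1. Symmetric norms

Let $\psi_*=\min_k\psi(k)$. The following facts are standard.

**Lemma 1.** *For $\alpha\in\mathbb R^m$, integers $1\le k,k',r\le m$, and any set $I$ of $k$ indices,*

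$$\frac{\varphi(k)}k\sum_{i\in I}|\alpha_i|\le\Omega(\alpha),\qquad \frac{\varphi(k')}{k'}\le\max\Big\{1,\frac k{k'}\Big\}\frac{\varphi(k)}k, \tag{2.1}$$

$$\frac{\psi_*|\alpha|}{\sqrt{1+\log m}}\le\Omega(\alpha)\le\Big(\sqrt r\,\|\alpha\|_\infty+\sqrt{1+\log m}\,|\alpha|\Big)\max_{k\ge r}\psi(k). \tag{2.2}$$

**Proof.** By convexity and sign invariance, $\Omega$ is nondecreasing in each $|\alpha_i|$. Set the entries outside $I$ to zero, take absolute values, and average over the permutations of $I$. This gives the first inequality. It follows that $\varphi(k)/k$ is nonincreasing. Since $\varphi$ is nondecreasing, we obtain the second.

Let $\alpha_1^*\ge\dots\ge\alpha_m^*$ be the ordered absolute values, and $\alpha^*_{m+1}=0$. Then $\alpha_k^*\le\Omega(\alpha)/(\psi_*\sqrt k)$, which gives the left side of (2.2). For the right side, use

$$\Omega(\alpha)\le\sum_k(\alpha_k^*-\alpha_{k+1}^*)\varphi(k),\qquad \varphi(k)\le(\sqrt r+\sqrt k)\max_{j\ge r}\psi(j).$$

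Then sum by parts and apply $\sqrt k-\sqrt{k-1}\le k^{-1/2}$ and the Cauchy–Schwarz inequality. $\square$

By (2.1), $\psi(k)/\psi(l)\le\sqrt m$, so $d(\Omega)\le\sqrt m$.

**Definition 2.** A symmetric norm is *sub-Euclidean* if $\Omega(\alpha)\le\psi(m)|\alpha|$ for all $\alpha$. For such a norm put $D(\Omega)=\psi(m)\max_{\alpha\ne0}|\alpha|/\Omega(\alpha)$.

The number $D(\Omega)$ is the Banach–Mazur distance to Euclidean space. Indeed, if a Hilbertian norm satisfies $\|\cdot\|\le\Omega\le D'\|\cdot\|$, averaging its square over signed permutations gives a multiple of $|\cdot|$ with the same property. For sub-Euclidean norms $d(\Omega)=\psi(m)/\psi_*$, and (2.2) gives

$$d(\Omega)\le D(\Omega)\le\sqrt{1+\log m}\;d(\Omega).$$

**Example 1.** For $1\le q\le2$, the norm $\|\cdot\|_q$ is sub-Euclidean and $d=D=m^{1/q-1/2}$. For $q>2$ and $a=1/2-1/q$, we have $d=\max_k\min\{k,(m/k)^a\}\asymp m^{a/(1+a)}$.

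**Example 2.** For $1\le a\le\sqrt m$, the elastic net type norm $\|\alpha\|_1+a|\alpha|$ is sub-Euclidean, and $d=D=(\sqrt m+a)/(1+a)\asymp\sqrt m/a$.

### 2.2. Error decomposition

Let $B_1$ be the unit ball of $\mathcal H_K$, and let $\mathcal N(B_1,t)$ be its covering number in $C(X)$ at radius $t$. Sections 2.2–2.4 use only the following assumption.

**Assumption 2.** For some $0<p<2$ and $C_p>0$, we have $\log\mathcal N(B_1,t)\le C_pt^{-p}$ for all $t>0$.

**Proposition 1.** *With confidence $1-\delta/2$, for all $g\in\mathcal H_K$ and $b>0$,*

$$\int\min\{|g|,b\}^2\,d\rho_X\le C\|g\|_m^2+\frac{CL_\delta}m\,b^{2-p}\|g\|_K^p .$$

**Proof.** By homogeneity, take $\|g\|_K=1$. For $j\ge1$ let $b_j=\kappa2^{-j}$, and fix a minimal $b_j/4$-net of $B_1$ in $C(X)$. To each of its elements $g'$ attach the set $A=\{|g'|>3b_j/4\}$.

Let $\rho_m$ be the empirical measure of the inputs. By Chernoff's bound, $\rho_X(A)\le2\rho_m(A)+8t/m$ with probability at least $1-e^{-t}$. If $g'$ approximates $g$, then $\{|g|>b_j\}\subset A\subset\{|g|>b_j/2\}$. A union bound over the nets and over $j$ therefore gives, with confidence $1-\delta/2$,

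$$\rho_X(|g|>b_j)\le2\rho_m(|g|>b_j/2)+CL_\delta b_j^{-p}/m\qquad\text{for all }g\text{ and }j.$$

Now integrate $\min\{|g|,b\}^2\le4\sum_{j:\,b_j<b}b_j^2\mathbf 1\{|g|>b_j\}$ and sum the two geometric series. $\square$

Take $g=f_{\mathbf z}-f_\rho$, first with $b=\kappa\|g\|_K$ and then with $b=2M$. We obtain

$$\begin{aligned}\|f_{\mathbf z}-f_\rho\|_\rho^2&\le C\|f_{\mathbf z}-f_\rho\|_m^2+\frac{CL_\delta}m\|f_{\mathbf z}-f_\rho\|_K^2,\\ \|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2&\le C\|f_{\mathbf z}-f_\rho\|_m^2+\frac{CL_\delta}m\|f_{\mathbf z}-f_\rho\|_K^p.\end{aligned} \tag{2.3}$$

We call the first term on the right the in-sample error and the second the extrapolation error. The projection lowers the power in the second term from $2$ to $p$.

### 2.3. Estimating the noise term

Let $G=(K(x_i,x_j))_{i,j}$ and $\xi_i=y_i-f_\rho(x_i)$. The next proof uses the optimal design argument of Kiefer and Wolfowitz [9]. Related decompositions of a kernel into a low-rank part and a small remainder appear in [10].

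**Lemma 2.** *There is $C_1\ge1$ such that, for each $\nu>0$, with confidence $1-\delta/2$,*

$$2|\xi^TG\alpha|\le C_1\sqrt{L_\delta\log m}\;\nu^{-p/4}\big(|G\alpha|+\sqrt m\,\nu\|\alpha\|_1\big)\qquad\text{for all }\alpha .$$

**Proof.** Condition on the inputs. For a probability vector $w$, let $T_w=\sum_iw_iK_{x_i}\otimes K_{x_i}$ act on the span of the $K_{x_i}$. If $T_w$ has $N$ eigenvalues above $t$, the image of $B_1$ in $L^2(w)$ contains an $N$-dimensional ball of radius $\sqrt t$. Comparing volumes gives $2^N\le\mathcal N(B_1,\sqrt t/2)$, so $N\le Ct^{-p/2}$. Hence

$$\operatorname{tr}T_w(T_w+\nu)^{-1}\le C\int_0^\infty t^{-p/2}\frac{\nu\,dt}{(t+\nu)^2}\le C\nu^{-p/2}.$$

Let $T$ correspond to uniform weights. Choose $w$ to maximize $\log\det(T_w+T+\nu)$, and put $\Sigma=T_w+T$. Differentiating towards the $i$th vertex of the simplex gives

$$\langle K_{x_i},(\Sigma+\nu)^{-1}K_{x_i}\rangle\le\operatorname{tr}T_w(\Sigma+\nu)^{-1}\le C\nu^{-p/2}.$$

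Let $P$ be the spectral projection of $\Sigma$ for $(\nu,\infty)$. Its rank is at most $C\nu^{-p/2}$, because $\Sigma/2$ has the form $T_{w'}$. Since $t\le2\nu^2/(t+\nu)$ on $[0,\nu]$, the functions $g_i=(I-P)K_{x_i}$ satisfy

$$\|g_i\|_m^2\le\langle\Sigma g_i,g_i\rangle\le C\nu^{2-p/2}.$$

Let $\Pi$ project $\mathbb R^m$ orthogonally onto the vectors of sample values of functions in the range of $P$. The columns $G_i$ of $G$ then satisfy $|(I-\Pi)G_i|\le C\sqrt m\,\nu^{1-p/4}$, and

$$\xi^TG\alpha=(\Pi\xi)^TG\alpha+\sum_i\alpha_i\,\xi^T(I-\Pi)G_i .$$

By Hoeffding's inequality, with confidence $1-\delta/2$, the bound $|\xi^Tv|\le M|v|\sqrt{2\log(8m/\delta)}$ holds for any $2m$ prescribed vectors $v$. Apply it to the vectors $(I-\Pi)G_i$ and to an orthonormal basis of the range of $\Pi$. $\square$

### 2.4. Estimating the in-sample and extrapolation errors

We use a kernel ridge solution as a stepping stone, following [2,3,4], and give it its own parameter, following [1].

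**Proposition 2.** *Let $\rho\in\mathcal P$. Suppose that $r,\Gamma_1,\Gamma_2\ge1$ and $A>0$ satisfy the following conditions.*

*(i) If $|\alpha|\le r^{-1/2}$ and $\|\alpha\|_\infty\le2\kappa/r$, then $\Omega(\alpha)\le A$.*

*(ii) If $\Omega(\alpha)\le A$, then $\|\alpha\|_1\le\Gamma_1\sqrt{m/r}$ and $|\alpha|\le\Gamma_2/\sqrt r$.*

*(iii) $r\ge(\log m)^2\,\Gamma_1^p\,(m/r)^{p/2}$.*

*Take $\eta=r/(mA^\tau)$. Then, with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f_\rho\|_m^2\le CL_\delta^2\,\frac rm,\qquad\|f_{\mathbf z}-f_\rho\|_K^2\le CL_\delta^3\,\Gamma_2, \tag{2.4}$$

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le CL_\delta^4\,\frac{r+\Gamma_2}m,\qquad\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2\le CL_\delta^4\,\frac{r+\Gamma_2^{p/2}}m. \tag{2.5}$$

*The constant $C$ depends only on $\kappa,M,p,C_p$.*

**Proof.** Let $\mathbf f=(f_\rho(x_i))_i$ and $\alpha^\circ=(G+r)^{-1}\mathbf f$. The function $f_{\alpha^\circ}$ minimizes $m\|f-f_\rho\|_m^2+r\|f\|_K^2$ over $\mathcal H_K$. Comparison with $f_\rho$ gives

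$$|G\alpha^\circ-\mathbf f|^2+r\|f_{\alpha^\circ}\|_K^2\le r. \tag{2.6}$$

Since $r\alpha^\circ=\mathbf f-G\alpha^\circ$, we get $|\alpha^\circ|\le r^{-1/2}$ and $\|\alpha^\circ\|_\infty\le2\kappa/r$. Thus the norm $N=\Omega/A$ satisfies $N(\alpha^\circ)\le1$.

Apply Lemma 2 with $\nu=\chi r/m$, where $\chi=(4C_1^2\Gamma_1^2L_\delta\log m)^{-1}$. Conditions (ii) and (iii) give

$$\sqrt m\,\nu\|\alpha\|_1\le\chi\Gamma_1\sqrt r\,N(\alpha),\qquad \nu^{-p/4}\le\frac{\chi^{-p/4}\sqrt r}{\Gamma_1^{p/2}\log m}.$$

As $p<2$ and $\chi^{1-p/4}\le\chi^{1/2}$, it follows that

$$2|\xi^TG\alpha|\le CL_\delta\sqrt r\,|G\alpha|+\tfrac r2N(\alpha)\qquad\text{for all }\alpha.$$

Put $\gamma=\alpha_{\mathbf z}-\alpha^\circ$. Minimality in (1.1) yields

$$|G\alpha_{\mathbf z}-\mathbf f|^2+rN(\alpha_{\mathbf z})^\tau\le2r+CL_\delta\sqrt r\,|G\gamma|+\tfrac r2N(\gamma). \tag{2.7}$$

Use $N^\tau\ge N-1$, $N(\gamma)\le N(\alpha_{\mathbf z})+1$ and $|G\gamma|\le|G\alpha_{\mathbf z}-\mathbf f|+\sqrt r$. We obtain

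$$|G\alpha_{\mathbf z}-\mathbf f|+|G\gamma|\le CL_\delta\sqrt r,\qquad N(\gamma)\le CL_\delta^2 .$$

By (ii), $\|f_\gamma\|_K^2=\gamma^TG\gamma\le|\gamma||G\gamma|\le CL_\delta^3\Gamma_2$. Together with $\|f_{\alpha^\circ}-f_\rho\|_K\le2$, this proves (2.4). Then (2.3) gives (2.5). $\square$

### 2.5. A family of unfavourable distributions

We now work under Assumption 1 alone and show that the extrapolation error really occurs.

The idea is as follows. A close pair of points, each sampled about $k$ times, calls for a slope in the second coordinate. Another pair, sampled about $l$ times, makes an angle of about $1/W$ with the third coordinate axis. The penalty prefers to produce the required slope from this second pair. Doing so creates a slope of size $W\approx\sqrt{d(\Omega)}$ in the third coordinate. That slope is almost invisible on the sample, but it costs $W^2/m$ at unsampled points of mass about $1/m$. We repeat the arrangement on many scales, so that no value of $\eta$ avoids it.

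**Symmetries.** After a translation, $X$ contains an open ball $O$ of $\mathbb R^3\times\{0\}$ centred at the origin. The map $K_x\mapsto e^{i\omega\cdot x}$ extends to an isometry into $L^2(\varrho(|\omega|)d\omega)$. Hence $x\mapsto K_x$ is continuously differentiable on $O$. The vectors $K_x,\partial_2K_x,\partial_3K_x$ $(x\in O)$ are linearly independent, because a nontrivial exponential polynomial cannot vanish on a set of positive measure.

The sign changes of the second and third coordinates act as commuting isometries on the closed span of $\{K_x:x\in O\}$. Let $H^{(2)}$ be the subspace that is odd under the former and even under the latter. Define $H^{(3)}$ with the roles reversed. Let $\bar x$ be $x$ with both signs changed, and put $K_x^\pm=(K_x\pm K_{\bar x})/2$. The spaces $H^{(2)}$ and $H^{(3)}$ are orthogonal to each other and to every $K_x^+$.

**Fixed data.** Call a distribution $\rho$ *simple* if it has finite support in $O\times[-M,M]$ and its regression function is given by some

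$$f\in\operatorname{span}\{K_x:x\in\operatorname{supp}\rho_X\}\quad\text{with}\quad\|f\|_K<\min\{1,M/(2\kappa)\}.$$

The point mass at $x=0$, $y=0$ is simple.

Fix a simple $\rho^0$ with function $f^0$, numbers $\vartheta,\delta\in(0,1)$, and an integer $J\ge2$. Let $S$ be the smallest set containing $\operatorname{supp}\rho_X^0$ that is invariant under both sign changes. Let $Q$ be the orthogonal projection onto $\{K_x:x\in S\}^\perp$. It preserves $H^{(2)}$ and $H^{(3)}$.

Choose distinct points $c_1,\dots,c_J,c_1',\dots,c_J'\in O\setminus S$ on the first coordinate axis, with $c_j'$ as close to $c_j$ as the proof of Lemma 5 requires. Let $S'$ consist of these points and $S$, and put

$$E_*=\operatorname{span}\{K_x,\partial_2K_x,\partial_3K_x:x\in S'\}.$$

An element of $E_*$ that vanishes on $O\setminus S'$ vanishes on $O$, and so is zero. Since $\dim E_*<\infty$, we may fix a finite set $U\subset O\setminus S'$ on which no nonzero element of $E_*$ vanishes identically.

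In the rest of this subsection, constants depend only on these data and on $K$ and $M$. All statements hold when $m$ and the parameter $\Lambda$ below exceed such constants.

**Points.** Let $d=d(\Omega)$, and choose $k,l$ with $k\ge d$ and $\psi(k)\ge d\,\psi(l)$. For $0<h_0\le\sqrt{d/k}$ and $1\le j\le J$, set

$$h_j=h_0\Lambda^{-2j},\qquad t_j=h_j\sqrt{\frac k{ld}},\qquad W=\max\{1,\Lambda^{-4}\sqrt d\},$$

$$a_j=c_j+(0,h_j,0),\qquad b_j=c_j'+(0,t_j/W,t_j).$$

We call $a_j,\bar a_j$ *signal points* and $b_j,\bar b_j$ *helper points*. Note that $h_0\le1$ and $h_j,t_j\le\Lambda^{-2}$. If $W>1$, then

$$Wt_j\sqrt l=\Lambda^{-4}h_j\sqrt k,\qquad\frac W{t_j}\,\frac{\varphi(l)}l\le\frac{\Lambda^{-4}}{h_j}\,\frac{\varphi(k)}k. \tag{2.8}$$

Put $u_j=QK_{a_j}^-/h_j$ and $w_j=QK_{b_j}^-/t_j$. Then $w_j=W^{-1}\tilde u_j+v_j$, where

$$\tilde u_j=\frac W{4t_j}\sum_{\iota,\iota'=\pm1}\iota\,QK_{c_j'+(0,\iota t_j/W,\iota't_j)},\qquad v_j=\frac1{4t_j}\sum_{\iota,\iota'=\pm1}\iota'\,QK_{c_j'+(0,\iota t_j/W,\iota't_j)} .$$

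We have $u_j,\tilde u_j\in H^{(2)}$ and $v_j\in H^{(3)}$. These vectors are averages of difference quotients. Hence, as $\Lambda\to\infty$ and uniformly in $m,\Omega,h_0$,

$$u_j\to Q\partial_2K_{c_j},\quad\tilde u_j\to Q\partial_2K_{c_j'},\quad v_j\to Q\partial_3K_{c_j'},\quad K_{a_j}^+\to K_{c_j},\quad K_{b_j}^+\to K_{c_j'}. \tag{2.9}$$

Let $E$ be the span of the $K_x$ $(x\in S)$, the $K_{a_j}^+$ and the $K_{b_j}^+$. The kernel sections at $S$ and at the signal and helper points span the orthogonal sum

$$\mathcal H=E\oplus\operatorname{span}\{u_j,w_j:1\le j\le J\}.$$

Write $f^\perp$ for the component of $f$ orthogonal to $E$. From (2.9), linear independence, and compactness of the range $[0,1]$ containing $W^{-1}$, we obtain two facts.

**(G1)** The family $K_x$ $(x\in S\cup U)$, $K_{a_j}^+$, $K_{b_j}^+$, $u_j$, $w_j$ has a Gram matrix with eigenvalues in $[c,C]$. The same holds with $K_{a_j}^-/h_j$ and $K_{b_j}^-/t_j$ in place of $u_j$ and $w_j$. The replacements differ from $u_j,w_j$ by combinations of the $K_x$ $(x\in S)$ with bounded coefficients.

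**(G2)** $\|f\|_K\le C\max_U|f|$ for $f\in\mathcal H$. Indeed, such a bound holds on $E_*$, and the unit vectors of $\mathcal H$ are uniformly close to $E_*$.

Let $e_1,\dots,e_J$ be the Gram–Schmidt orthonormalization of $u_1,\dots,u_J$. In the span of the first family in (G1), define $e_j^*$ by requiring $\langle e_j^*,u_i\rangle=\langle e_j,u_i\rangle$ for all $i$, and orthogonality to all other members. Then $\|e_j^*\|_K\le C$ and $\langle e_j^*,e_i\rangle=\mathbf 1\{i=j\}$. The function $e_j^*$ vanishes on $S\cup U$ and at the helper points. At $a_i,\bar a_i$ it equals $\pm h_i\langle e_j,u_i\rangle$, which is zero for $i<j$.

**The distribution.** Put $f^1=\sigma\sum_je_j^*$. Here $\sigma>0$ is a constant so small that $\|f^1\|_K\le\vartheta$ and $\|f^0+f^1\|_K<\min\{1,M/(2\kappa)\}$. Take numbers $\sigma=\sigma_1\le\dots\le\sigma_J$ with $\sigma_{j+1}\le\Lambda\sigma_j$, such that

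$$\Delta=\sum_j(\sigma_j-\sigma)e_j^*\quad\text{satisfies}\quad|\Delta|\le\frac M{2m^2}\ \text{ at the signal points}. \tag{2.10}$$

Let $\rho=(1-\vartheta)\rho^0+\rho'$, where the measure $\rho'$ has total mass $\vartheta$ and is defined as follows. With $\mu=\vartheta/(16J)$ and $H=16(4J+|S|)/\delta$, its marginal gives

- mass $(\mu k+H)/m$ to each signal point;
- mass $(\mu l+H)/m$ to each helper point;
- mass $\delta/(4|U|m)$ to each point of $U$;
- the remaining mass, which is at least $\vartheta/2$, in equal parts to the points of $S$.

Given $x$, the response under $\rho'$ is $(f^0+f^1)(x)+\Delta(x)$ with probability $1-m^{-2}$. Otherwise it is $(f^0+f^1)(x)-(m^2-1)\Delta(x)$. Thus $\rho$ is simple and $f_\rho=f^0+f^1$. The rare second value makes a typical sample show the slopes $\sigma_j$, although $f_\rho$ stays in the unit ball.

**Lemma 3.** *With confidence $1-\delta$, the sample has the following properties.*

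*(i) No point of $U$ occurs. Each point of $S$ occurs at least $cm$ times, each signal point between $ck$ and $Ck$ times, and each helper point between $cl$ and $Cl$ times.*

*(ii) There is $F=F_0+\sum_j\sigma_je_j^*$, with $\|F_0\|_K\le2$ and $|\langle F_0,e_j\rangle|\le\sigma/2$ for all $j$, such that $m\mathcal E_{\mathbf z}(f_\alpha)-R(\alpha)^2$ does not depend on $\alpha$, where $R(\alpha)=\sqrt m\,\|f_\alpha-F\|_m$.*

**Proof.** The sample meets $U$ with probability at most $\delta/4$. Every other count has mean at least $H$. By Chebyshev's inequality, all these counts lie between one half and three halves of their means, except with probability $\delta/4$. This gives (i).

With probability tending to one, no response drawn from $\rho'$ takes its rare value. By Hoeffding's inequality we may also assume that the average response at each $x\in S$ is within $m^{-1/3}$ of $f^0(x)$. By (G1), these deviations on $S$ are interpolated by some $g$ that vanishes at the signal and helper points and has $\|g\|_K\le Cm^{-1/3}$.

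Put $F_0=f^0+g$. Then $F(x)$ is the average response at every sampled point $x$, which gives the identity in (ii). The bounds on $F_0$ hold because $\|f^0\|_K<1$ and $f^0\perp e_j$. $\square$

Fix such a sample, and define the scales

$$R_j=\sigma_jh_j\sqrt k,\qquad\Omega_j=\frac{\sigma_j}{h_j}\,\frac{\varphi(k)}k .$$

Note that $R_{j+1}\le R_j/\Lambda$.

**Lemma 4.** *For every $\alpha\in\mathbb R^m$ and $1\le j\le J$,*

$$\langle f_\alpha,e_j\rangle\ge\sigma_j\Big(\frac12-C\frac{R(\alpha)}{R_j}\Big), \tag{2.11}$$

$$\langle f_\alpha,e_j\rangle\le C\sigma_j\frac{\Omega(\alpha)}{\Omega_j}+C\frac{\|f_\alpha^\perp\|_K}W. \tag{2.12}$$

*Moreover,*

$$\|f_\alpha-f_\rho\|_\rho^2\ge c\,\|f_\alpha^\perp\|_K^2/m, \tag{2.13}$$

$$\|f_\alpha-f_\rho\|_\rho^2\ge c\,h_1^2k/m\qquad\text{if }\langle f_\alpha,e_1\rangle\le\sigma/2. \tag{2.14}$$

**Proof.** By (G1), $e_j$ is a combination of kernel sections at $S$ and at signal points, with coefficients at most $C/h_j$. Each of these points occurs at least $ck$ times. Therefore $|\langle f_\alpha-F,e_j\rangle|\le CR(\alpha)/(h_j\sqrt k)$. Since $\langle F,e_j\rangle\ge\sigma_j/2$, this proves (2.11).

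The same points have mass at least $ck/m$, and $\langle f_\rho,e_1\rangle=\sigma$. This proves (2.14) in the same way.

Next write $f_\alpha^\perp=\sum_iA_ih_iu_i+\sum_iB_iw_i$. By (G1), $|B_i|\le C\|f_\alpha^\perp\|_K$. The number $A_i$ is a signed sum of the at most $Ck$ coefficients attached to $a_i$ and $\bar a_i$. Hence $|A_i|\le C\Omega(\alpha)k/\varphi(k)$ by (2.1). Now $\langle u_i,e_j\rangle=0$ for $i<j$. Since $e_j\in H^{(2)}$, we also have

$$|\langle w_i,e_j\rangle|=W^{-1}|\langle\tilde u_i,e_j\rangle|\le C/W.$$

This gives (2.12).

Finally, $f_\rho=f^0$ on $U$, and $f^0\in E$. By (G2),

$$\max_U|f_\alpha-f_\rho|\ge c\|f_\alpha-f^0\|_K\ge c\|f_\alpha^\perp\|_K.$$

Each point of $U$ has mass at least $c/m$, so (2.13) follows. $\square$

The next lemma shows that the helper points give a good fit at a low penalty, on every scale.

**Lemma 5.** *Suppose that $W>1$. There is a constant $C_0$ such that, for each $1\le j<J$, some $\alpha^{(j)}\in\mathbb R^m$ satisfies*

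$$R(\alpha^{(j)})\le C_0R_{j+1}/\Lambda,\qquad\Omega(\alpha^{(j)})\le C_0\Omega_j/\Lambda .$$

**Proof.** Let $P_E$ be the orthogonal projection onto $E$. We look for

$$f=P_EF+\sum_{i<j}\beta_iu_i+W\sum_{i\le j+1}\zeta_iw_i$$

such that $f-F$ is orthogonal to $u_i$ for $i\le j+1$ and to $w_i$ for $i<j$. Put $g=\sum_{i<j}\beta_iu_i+\sum_{i\le j+1}\zeta_i\tilde u_i$ and $v=\sum_{i\le j+1}\zeta_iv_i$. The conditions form the square linear system

$$\begin{aligned}\langle g,u_i\rangle&=\langle F,u_i\rangle&&(i\le j+1),\\ \langle v,v_i\rangle+W^{-2}\langle g,\tilde u_i\rangle&=W^{-1}\langle F,w_i\rangle&&(i<j).\end{aligned}$$

Consider the homogeneous system with the vectors replaced by their limits (2.9), and with $c_i'=c_i$, so that $\tilde u_i=u_i$. The first group of equations gives $g=0$. Thus $\zeta_j=\zeta_{j+1}=0$, and $\beta_i=-\zeta_i$ for $i<j$. The second group then gives $\zeta_i=0$ for $i<j$. So this matrix is invertible for every value of $W^{-2}$ in $[0,1]$.

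By continuity and compactness, the actual matrix has a bounded inverse when each $c_i'$ is close enough to $c_i$ and $\Lambda$ is large. The required closeness depends only on $K$, $S$ and the $c_i$. Since $|\langle F,u_i\rangle|\le C\sigma_i$ and $|\langle F,w_i\rangle|\le C$, the solution satisfies $|\beta_i|,|\zeta_i|\le C\sigma_{j+1}$.

*The residual.* As $f-F\perp E$, it vanishes on $S$. It equals $\pm h_i\langle f-F,u_i\rangle$ at $a_i,\bar a_i$, and $\pm t_i\langle f-F,w_i\rangle$ at $b_i,\bar b_i$. The former vanishes for $i\le j+1$. For larger $i$ its size is at most $C\sigma_ih_i$, because $\langle f,u_i\rangle=\langle g,u_i\rangle$. The latter vanishes for $i<j$, and otherwise has size at most $C\sigma_{j+1}Wt_j$. By (2.8),

$$\sqrt m\,\|f-F\|_m\le C\sum_{i\ge j+2}R_i+C\sigma_{j+1}\Lambda^{-4}h_j\sqrt k\le CR_{j+1}/\Lambda .$$

*The penalty.* Expand $f=\sum_x\theta_xK_x$ over the distinct sample points. We have $P_EF=P_EF_0$. By (G1), $|\theta_x|\le C\sigma_{j+1}/h_{j-1}$ at signal points, and $|\theta_x|\le C\sigma_{j+1}W/t_{j+1}$ at helper points and on $S$.

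Define $\alpha^{(j)}$ by dividing each $\theta_x$ equally among the $n_x$ copies of $x$. Then $\Omega(\alpha^{(j)})\le\sum_x|\theta_x|\varphi(n_x)/n_x$. We have $n_x\ge ck$ at signal points, and $n_x\ge cl$ at the other points. By (2.1) and (2.8),

$$\Omega(\alpha^{(j)})\le C\sigma_{j+1}\frac{\varphi(k)}k\Big(\frac1{h_{j-1}}+\frac{\Lambda^{-4}}{h_{j+1}}\Big)\le C\Omega_j/\Lambda.\qquad\square$$

## 3. Deriving learning rates

We begin with an upper bound for general Mercer kernels.

**Theorem 2.** *Let Assumption 2 hold and let $\Omega$ be sub-Euclidean. Put*

$$r=(\log m)^2m^{p/(2+p)},\qquad\eta=\frac{r^{1+\tau/2}}{m\,\psi(m)^\tau}.$$

*For every $\rho\in\mathcal P$, with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\le CL_\delta^4\Big\{(\log m)^2m^{-\frac2{2+p}}+\frac{D(\Omega)}m\Big\},$$

*where $C$ depends only on $\kappa,M,p,C_p$. For $\pi_M(f_{\mathbf z})$ the same bound holds without the term $D(\Omega)/m$.*

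**Proof.** By (2.1), $\|\alpha\|_1\le\sqrt m\,\Omega(\alpha)/\psi(m)$. Hence Proposition 2 applies with $A=\psi(m)/\sqrt r$, $\Gamma_1=1$ and $\Gamma_2=D(\Omega)$. The same inequality gives $D(\Omega)\le\sqrt m$, so $\Gamma_2^{p/2}\le m^{p/4}\le r$. $\square$

Call $\alpha\in\mathbb R^m$ *efficient* if no vector has both a strictly smaller empirical error and a strictly smaller norm $\Omega$. Every minimizer of (1.1) is efficient, whatever $\eta$ and $\tau$ are. So is every minimizer of the empirical error under a constraint $\Omega(\alpha)\le t$. A lower bound for all efficient vectors therefore covers every way of selecting the parameter, including selection by an oracle that knows $\rho$.

**Theorem 3.** *Let Assumption 1 hold, and fix $\tau\ge1$ and $\epsilon,\delta\in(0,1)$. There are $c,m_0>0$ such that (a) and (b) hold for all $m\ge m_0$ and all symmetric norms $\Omega$ on $\mathbb R^m$.*

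*(a) For every $\eta>0$ there is a noise-free $\rho\in\mathcal P$ such that $\|f_{\mathbf z}-f_\rho\|_\rho^2\ge c\,d(\Omega)/m$ with confidence $1-\delta$.*

*(b) There is a $\rho\in\mathcal P$ such that, with confidence $1-\delta$, every efficient $\alpha$ satisfies $\|f_\alpha-f_\rho\|_\rho^2\ge m^{-\epsilon}d(\Omega)/m$.*

*(c) Let $\Omega^{(m)}$ be a symmetric norm on $\mathbb R^m$ for each $m$. There are a single $\rho\in\mathcal P$ and sample sizes $m_1<m_2<\cdots$ with the following property. Almost surely, for all large $i$, every $\alpha$ that is efficient for the first $m_i$ observations satisfies*

$$\|f_\alpha-f_\rho\|_\rho^2\ge\tfrac12\,m_i^{-1-1/i}\,d(\Omega^{(m_i)}).$$

**Proof.** We use the construction of Section 2.5, on the event of Lemma 3.

(a) Take for $\rho^0$ the point mass at $x=0$, $y=0$. Let $\vartheta=1/2$, $J=2$ and $\sigma_2=\sigma$. Then $\Delta=0$ and there is no noise. Let $\Lambda$ be a large constant, which may depend on $\tau$. By (2.13) and (2.14), it suffices to show that

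$$\|f_{\mathbf z}^\perp\|_K\ge cW,\qquad\text{or}\qquad\langle f_{\mathbf z},e_1\rangle\le\sigma/2\ \text{ and }\ h_0=\sqrt{d/k}. \tag{3.1}$$

If $W=1$, take $h_0=\sqrt{d/k}$. Then (3.1) holds because $\|f_{\mathbf z}^\perp\|_K\ge\langle f_{\mathbf z},e_1\rangle$.

Now let $W>1$. The ratio $R_1^2/\Omega_1^\tau$ is proportional to $h_0^{2+\tau}$. Choose the largest $h_0\le\sqrt{d/k}$ for which $R_1^2\le m\eta\Omega_1^\tau$. Comparison with $\alpha^{(1)}$ gives

$$R(\alpha_{\mathbf z})^2+m\eta\,\Omega(\alpha_{\mathbf z})^\tau\le(2C_0/\Lambda)\,m\eta\,\Omega_1^\tau. \tag{3.2}$$

In particular $\Omega(\alpha_{\mathbf z})/\Omega_1\le(2C_0/\Lambda)^{1/\tau}$. If $\langle f_{\mathbf z},e_1\rangle\ge\sigma/4$, then (2.12) gives the first alternative in (3.1).

Otherwise (2.11) gives $R(\alpha_{\mathbf z})\ge cR_1$. For large $\Lambda$, this and (3.2) exclude the equality $R_1^2=m\eta\Omega_1^\tau$. Hence $h_0=\sqrt{d/k}$, and the second alternative holds.

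(b) We allow any simple $\rho^0$ and any $\vartheta$, with $m_0$ depending on them, since (c) needs this. Fix an integer $I>16/\epsilon$, and set

$$J=2I,\qquad\Lambda=m^{2/I},\qquad h_0=\sqrt{d/k},\qquad\sigma_j=\sigma\Lambda^{\max\{j-I,\,0\}}.$$

Then $\Delta$ vanishes at $a_i,\bar a_i$ for $i\le I$. For $i>I$ its size there is at most $C\sigma_ih_i\le C\Lambda^{-2I}=Cm^{-4}$. So (2.10) holds for large $m$.

Let $\alpha$ be efficient. If $\langle f_\alpha,e_1\rangle\le\sigma/2$, then by (2.14) the squared error is at least $c\Lambda^{-4}d/m$. Suppose instead that $\langle f_\alpha,e_1\rangle>\sigma/2$. We claim that $\|f_\alpha^\perp\|_K\ge cW$. This is immediate if $W=1$, so let $W>1$. By efficiency and Lemma 5, for each $j<J$,

$$\Omega(\alpha)\le C_0\Omega_j/\Lambda\qquad\text{or}\qquad R(\alpha)\le C_0R_{j+1}/\Lambda. \tag{3.3}$$

If the first inequality holds for no $j<J$, then $R(\alpha)\le C_0R_J/\Lambda$. By (2.11),

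$$\|f_\alpha^\perp\|_K\ge\langle f_\alpha,e_J\rangle\ge\sigma_J/4=\sigma m^2/4\ge cW .$$

Otherwise let $j$ be the least index for which the first inequality holds. Then $\langle f_\alpha,e_j\rangle\ge\sigma_j/4$. For $j=1$ this was assumed. For $j>1$ it follows from (3.3) at the index $j-1$ and from (2.11). Now (2.12) gives

$$\sigma_j/4\le C\sigma_j/\Lambda+C\|f_\alpha^\perp\|_K/W,$$

which proves the claim for large $m$.

By (2.13), the squared error is in all cases at least $c\Lambda^{-8}d/m$. Since $\Lambda^8=m^{16/I}$, this exceeds $m^{-\epsilon}d/m$ for large $m$.

(c) Start with the point mass $\rho^{(0)}$ used in (a). Given the simple distribution $\rho^{(i-1)}$, apply the proof of (b) to it with

$$\vartheta=2^{-i}/m_{i-1},\qquad\delta=2^{-i},\qquad\epsilon=1/i,$$

where $m_{i-1}$ is read as $1$ when $i=1$. For a sufficiently large $m_i>m_{i-1}$, this gives a simple distribution $\rho^{(i)}$ with function $f^{(i)}$.

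The increment $f^{(i)}-f^{(i-1)}$ has norm at most $2^{-i}$ and vanishes on $\operatorname{supp}\rho_X^{(i-1)}$. Hence $f^{(i)}$ converges to some $f\in B_1$ that agrees with $f^{(i)}$ on $\operatorname{supp}\rho_X^{(i)}$. The measures $\rho^{(i)}$ converge in total variation to some $\rho$ with $f_\rho=f$, and

$$\rho\ge(1-2^{-i}/m_i)\,\rho^{(i)}.$$

The event of Lemma 3 at stage $i$ therefore has probability at least $1-2^{1-i}$ under $\rho^{m_i}$. Also $\|f_\alpha-f\|_\rho^2\ge\frac12\|f_\alpha-f^{(i)}\|_{\rho^{(i)}}^2$. The Borel–Cantelli lemma completes the proof. $\square$

**Proof of Theorem 1.** Part (b) is contained in Theorem 3. Functions in $B_1$ extend to $\mathbb R^n$ with uniformly bounded derivatives of each order. Thus Assumption 2 holds for every $p\in(0,2)$, by the entropy bound $O(t^{-n/s})$ for a ball of $C^s$ on a cube [11]. Take $p=\epsilon/2$. For large $m$, condition (iii) of Proposition 2 then holds whenever $r\ge m^\epsilon$ and $\Gamma_1\le m$.

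For (a), let $d=d(\Omega)$ and $r=\lfloor\max\{d,m^\epsilon\}\rfloor+1\le m$. Every $k\ge r$ exceeds $d$, so Definition 1 forces $\psi(k)\le d\psi_*$. By (2.2), conditions (i) and (ii) hold with

$$A=\big(2\kappa+\sqrt{1+\log m}\big)\,d\,\psi_*/\sqrt r,\qquad\Gamma_1=\Gamma_2=Cd\log m.$$

For large $m$ we have $\Gamma_1\le m$, and the first bound in (2.5) gives (a).

For (c), use $\varphi(1)\|\alpha\|_\infty\le\Omega(\alpha)\le\varphi(1)\|\alpha\|_1$. Proposition 2 applies with $r=m^\epsilon$, $A=\varphi(1)\sqrt{m/r}$ and $\Gamma_1=\Gamma_2=m$. The second bound in (2.5) gives (c). $\square$

**Proof of Corollary 1.** The lower bounds follow from Theorem 3(a) and Example 1. For $q<2$, the upper bound is Theorem 2 with $p$ small.

For $q>2$, let $a=1/2-1/q$ and $r=m^{a/(1+a)}$. We have $\|\alpha\|_q\le\|\alpha\|_\infty^{2a}|\alpha|^{1-2a}$ and $|\alpha|\le m^a\|\alpha\|_q$. So conditions (i) and (ii) of Proposition 2 hold with

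$$A=(2\kappa)^{2a}r^{-1/2-a},\qquad\Gamma_1=\Gamma_2=C(m/r)^a=Cr.$$

Condition (iii) holds for small $p$ and large $m$. By (2.5), the squared error is $O(r/m)=O(m^{-1/(1+a)})$. $\square$

For kernels of finite smoothness, the two terms of Theorem 2 cross at a value of $q$ strictly between $1$ and $2$.

**Corollary 2.** *Let $X=[0,1]^n$ with $n\ge3$. Let $K$ be the Matérn kernel with $\varrho(t)=(1+t^2)^{-s}$, where $s>n/2+1$. Let $\Omega=\|\cdot\|_q$, and put*

$$q_*=\frac{4s+2n}{2s+3n}.$$

*If $q_*\le q\le2$, the unprojected scheme attains the rate $m^{-2s/(2s+n)}$ on $\mathcal P$, up to a factor $(\log m)^2$. If $1\le q<q_*$, its exact rate is $m^{-(3/2-1/q)}$, which is polynomially slower.*

**Proof.** Assumption 1 holds. The space $\mathcal H_K$ is the Sobolev space $H^s(X)$, whose unit ball satisfies Assumption 2 with $p=n/s$ [12]. Apply Theorems 2 and 3(a), and note that $3/2-1/q\ge2s/(2s+n)$ exactly when $q\ge q_*$. $\square$

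Here $m^{-2s/(2s+n)}$ is the minimax rate over all estimators; see [13,14].

## 4. Comparison and discussion

**The role of the projection.** Theorem 1(c) extends the rate $m^{-1+\epsilon}$ of [1] to all symmetric norms, for the kernels considered here. Theorem 3(c) shows that for $1\le q<2$ this rate fails once the projection is removed. It fails for the Gaussian kernel, for a fixed distribution with $f_\rho\in\mathcal H_K$, and for every choice of the regularization parameter. The conclusion of [5] that $q$ does not affect the rate concerns a projected estimator with a tuned kernel width, so the two results do not conflict.

**The size of the output.** Feng and Lv bound $\|f_{\mathbf z}\|_K$ by comparison with the zero function, and propose an iteration technique to improve their rates. For $1\le q<2$ and the parameter of Theorem 2, inequality (2.4) gives $\|f_{\mathbf z}\|_K^2=O(m^{1/q-1/2})$. For the kernels of Theorem 1 and small $p$, this order cannot be improved at that parameter. The in-sample error is then $o(d(\Omega)/m)$, so a smaller bound would contradict (2.3) and Theorem 3(a).

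**Other bounds.** Upper bounds for the $\ell^1$ scheme, under various conditions on the kernel and the distribution, are given in [15,16,17,18]. We know of no earlier lower bound that identifies the rate of the unprojected scheme as a function of the regularizer.

Lower bounds of order $m^{-1/2}$ are known for the lasso and for separable penalties in sparse linear regression with specially built fixed designs [19,20]. Those bounds concern the in-sample error. For the kernel lasso with a smooth kernel, (2.4) shows that the in-sample error is $O(m^{-1+\epsilon})$, so the whole loss arises off the sample. The usefulness of truncation and the danger of rare inputs are also familiar in distribution-free linear regression [21]. In the present setting the size of the effect is set by the geometry of the penalty.

**Sparsity.** Consider a sample whose inputs all coincide. Suppose that (1.1) has a solution on it with $f_{\mathbf z}\ne0$ and at most $s$ nonzero coefficients. Spreading their sum equally over all $m$ indices leaves $f_{\mathbf z}$ unchanged, so it cannot lower the penalty. By (2.1) this forces $\varphi(s)/s=\varphi(m)/m$, and hence $d(\Omega)\ge\sqrt{m/s}$. Under Assumption 1, any symmetric norm that produces this much sparsity therefore has unprojected worst-case error at least of order $(ms)^{-1/2}$.

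**Two variants of Theorem 2.** First, the term $D(\Omega)/m$ disappears if we add $(r/m)\|f_\alpha\|_K^2$ to the objective in (1.1). The left side of (2.7) then gains $r\|f_{\mathbf z}\|_K^2$, while by (2.6) the right side is unchanged. Thus $\|f_{\mathbf z}\|_K^2\le CL_\delta^2$, and (2.3) applies.

Second, Assumption 2 may be weakened to the $\ell^2$-empirical covering condition of [1]. Lemma 2 needs only that condition, applied to rational weights and extended by continuity. The first line of (2.3) can be replaced by

$$\|g\|_\rho^2\le2\|g\|_m^2+\frac{9\kappa^2}m\log\frac m\delta\;\|g\|_K^2\qquad(g\in\mathcal H_K),$$

which holds for $m>3$ with confidence $1-\delta$ by [22, Lemma 3.6]. The unprojected bound of Theorem 2 then holds with $D(\Omega)\log m$ in place of $D(\Omega)$.

**Scope.** Our lower bounds are worst-case statements, proved with discrete input distributions. They do not say that the projection is needed when $\rho_X$ has a density bounded below. They allow any choice of $\eta$, but the kernel and the norm are fixed before the data are seen. We have not treated dimensions one and two, or regression functions outside $\mathcal H_K$.
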